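# Strong converse exponent of channel interconversion in trace distance: classical-quantum targets and i.i.d. quantum inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above the interconversion capacity, any simulation of a target channel by a resource channel has an error exponentially close to one. Oufkir, Yao and Berta found this exponent in total variation distance for classical channels and left the quantum counterpart open. We give a single-letter formula in worst-case trace distance when the resource is any finite-dimensional quantum channel, the target is classical-quantum, and entanglement or non-signaling assistance is free. The resource enters through sandwiched Rényi capacities. The target enters through $\alpha$–$z$ Rényi capacities with $\alpha<1<z$, which cannot be replaced by Petz or sandwiched capacities of the same order. In the same setting we determine the exponent for every $\alpha$–$z$ error measure with $0<\alpha<1$ and $z\ge\max\{\alpha,1-\alpha\}$. For an arbitrary finite-dimensional quantum target we obtain a single-letter trace-distance exponent on known i.i.d. inputs. For irreducibly covariant targets this also gives the exponent in diamond distance.

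## 1 Overview

**Introduction.** With free entanglement, $n$ uses of a channel $W$ can simulate about $rn$ uses of a channel $T$ whenever $r$ is below the ratio of their capacities [2, 3]. Above that ratio, one minus the error decays exponentially. The best decay rate is the strong converse exponent.

Oufkir, Yao and Berta [1] computed this exponent for classical-quantum channels in purified distance. For classical channels they also treated Rényi error measures and the total variation distance, where they found a supremum over two parameters. The corresponding quantum entries of their summary table are blank. The trace-distance entry has the most direct meaning, since it measures how reliably an observer can tell the simulation from the target.

**Overview of results.** Let $W$ be a quantum channel and $T$ a classical-quantum channel, both finite-dimensional. Under entanglement or non-signaling assistance, we prove that the exponent of $W^{\otimes n}\to T^{\otimes\lceil rn\rceil}$ in worst-case trace distance is (Theorem 2)

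$$
\sup_{0<\alpha<1<z}\ \frac{1-\alpha}{z}\Big(r\,I_{\alpha,z}(T)-\widetilde I_{\frac{z-\alpha}{z-1}}(W)\Big).\tag{1}
$$

Here $\widetilde I_\beta$ is the sandwiched Rényi capacity, and

$$
I_{\alpha,z}(T)=\min_\sigma\max_s\ \frac1{\alpha-1}\log\operatorname{Tr}\Big(T_s^{\frac{\alpha}{2z}}\sigma^{\frac{1-\alpha}{z}}T_s^{\frac{\alpha}{2z}}\Big)^z .
$$

The two parameters of the classical formula thus become the two parameters of the $\alpha$–$z$ Rényi divergence [4]. The dependence on $z$ is specific to interconversion. A noiseless target leaves only sandwiched capacities, and a noiseless resource leaves only Petz capacities (Proposition 12).

For the same channels and assistance, Theorem 3 treats a two-parameter family of Rényi error measures that includes the fidelity. Theorems 2 and 3 fill both blank entries of [1] and contain its formulas for these forms of assistance. Section 5 extends (1) to quantum targets, as summarized in Table 1.

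| Target $T$ | Error criterion | Target quantity in (1) | Reference |
|---|---|---|---|
| classical, with $W$ classical | worst-case total variation | Rényi capacity $I_\alpha(T)$ | [1] |
| classical-quantum | worst-case trace distance | $I_{\alpha,z}(T)$ | Theorem 2 |
| any quantum channel | trace distance on a known i.i.d. input | $J_{\alpha,z}(\psi,T)$, see (10) | Theorem 13 |
| irreducibly covariant | diamond distance | $\alpha$–$z$ mutual information of the Choi state | Corollary 14 |

*Table 1: Exponents under entanglement or non-signaling assistance. In the last three rows $W$ is any quantum channel. All dimensions are finite.*

**Technical challenges.** The Fuchs–van de Graaf inequalities determine the trace-distance exponent from the fidelity exponent only up to a factor of two. For the fidelity, [1] makes the problem commutative by pinching the target. In trace distance, pinching the target can increase the overlap exponentially, so the angles between the eigenspaces of target and simulation have to be kept.

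**Technical contributions.** Our protocols produce a normalized projection that lies at a controlled angle to one eigenspace of the target. Three bottlenecks limit the resulting overlap: the mass of the target, the number of messages, and the probability of correct decoding. We show that the Rényi quantities in (1) control every weighted geometric mean of these three. Tensor products of different protocols then convert the bounds on the means into a bound on the minimum. The converse adapts the Hölder argument of [1] to Schatten norms.

**Related results.** For a noiseless resource, strong converse exponents are known for classical targets in total variation distance [5] and for quantum targets in purified distance [6]. Trace-distance exponents have recently been obtained for quantum soft covering, privacy amplification and decoupling [7, 8]. Our contribution concerns noisy resources, and we make no priority claim for the noiseless case. The second-order expansion of classical non-signaling interconversion is given in [9]. The $\alpha$–$z$ divergences have an earlier operational role in large-sample majorization of pairs of flat states [10]. We know of no earlier coding theorem whose answer requires $\alpha$–$z$ capacities with $\alpha<1<z$.

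**Outline.** Sections 2 and 3 fix the notation and the task. Section 4 treats classical-quantum targets and Section 5 quantum targets. Section 6 lists what remains open. Three auxiliary lemmas are proved in the appendix.

## 2 Preliminaries

**Notation.** All alphabets and dimensions are finite, and logarithms are natural. We write $\|\cdot\|_p$ for Schatten norms, take powers of positive operators on their supports, and omit tensor factors of the identity. For positive operators, let

$$
\operatorname{Tr}[\rho\wedge\tau]=\min_{0\le\Lambda\le1}\big(\operatorname{Tr}\rho(1-\Lambda)+\operatorname{Tr}\tau\Lambda\big),
\qquad
Q_{\alpha,z}(\rho\|\tau)=\big\|\rho^{\frac\alpha{2z}}\tau^{\frac{1-\alpha}{2z}}\big\|_{2z}^{2z}.
$$

For states, $\operatorname{Tr}[\rho\wedge\tau]=1-\frac12\|\rho-\tau\|_1$. Put $D_{\alpha,z}=\frac1{\alpha-1}\log Q_{\alpha,z}$, with the value $+\infty$ if $\alpha>1$ and $\operatorname{supp}\rho\not\subseteq\operatorname{supp}\tau$. The Petz divergence is $D_{\alpha,1}$ and the sandwiched divergence is $\widetilde D_\alpha=D_{\alpha,\alpha}$.

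Call $(a,t)$ *admissible* if $0<a<1$ and $t\ge\max\{a,1-a\}$. For admissible $(a,t)$, operator monotonicity of powers shows that $Q_{a,t}$ is nondecreasing in each argument. The same holds for $\operatorname{Tr}[\rho\wedge\tau]$. Multiplying $\tau$ by $\lambda\le1$ reduces either quantity by at most the factor $\lambda$.

For a quantum channel $W_{X\to Y}$ and $\beta>1$, let

$$
\widetilde I_\beta(W)=\min_{\sigma_Y}\max_{\chi_{RX}}\widetilde D_\beta\big(W(\chi)\,\big\|\,\chi_R\otimes\sigma_Y\big).
$$

For a classical-quantum channel $T:s\mapsto T_s$ with alphabet $\mathcal S$ and output system $Z$, we have $I_{\alpha,z}(T)=\min_\sigma\max_sD_{\alpha,z}(T_s\|\sigma)$. For $\alpha<1$ it lies in $[0,\log|Z|]$.

An *$(M,h)$ code* is an entanglement-assisted code with $M$ messages, each decoded correctly with probability $h>0$. A shared random shift of the messages turns any code with average success probability $h$ into such a code.

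We use the following known results.

**Proposition 1.**

1. [11] $\operatorname{Tr}[\rho\wedge\tau]\le Q_{a,1}(\rho\|\tau)$ for $0<a<1$.
2. [12] $Q_{\alpha,z}(\rho\|\tau)$ is nonincreasing in $z$.
3. [13, 4] For $0<\gamma\le1$, $0<z\le1/\gamma$ and any operator $A$, the map $\sigma\mapsto\operatorname{Tr}(A\sigma^\gamma A^\dagger)^z$ is concave. For admissible $(a,t)$, applying a channel to both arguments does not decrease $Q_{a,t}$.
4. [14, 15, 16] For $\beta>1$, $\widetilde D_\beta$ satisfies data processing, and the minimum and maximum in $\widetilde I_\beta(W)$ can be exchanged. The capacity $\widetilde I_\beta$ is additive, nondecreasing in $\beta$, and lies in $[0,2\log|Y|]$. The function $u\mapsto u\widetilde I_{1+u}(W)$ is convex for $u>0$, being a maximum over inputs of functions shown to be convex in [16].
5. [17] For $R\ge0$, the best success probability of an entanglement-assisted code for $W^{\otimes n}$ at rate $R$ has exponent $\sup_{\beta>1}\frac{\beta-1}\beta\big(R-\widetilde I_\beta(W)\big)$.
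6. [14, 16] For $p>1$ and $c=1-1/p$, the functional $X_{RZ}\mapsto\inf_\omega\|\omega^{-c/2}X\omega^{-c/2}\|_p$ is multiplicative on tensor products of positive operators. The infimum is over invertible states on $R$. This is additivity of the optimized sandwiched conditional entropy.
7. [18, 16] There is an invertible permutation-invariant state $\omega_N$ on $R^N$ that commutes with every permutation-invariant state $\omega$ and satisfies $\omega\le v_N\omega_N$. Here $v_N$ is polynomial in $N$ and also bounds the number of distinct eigenvalues of $\omega_N$.

**Parameters.** In the proofs we use

$$
a,b,c>0,\qquad a+b+c=1,\qquad p=\frac1{a+b},\qquad\beta=\frac{1-a}{c}.\tag{2}
$$

The map $(a,b,c)\mapsto(\alpha,z)=(ap,p)$ is a bijection onto $\{0<\alpha<1<z\}$. Under it, $b=\frac{1-\alpha}z$ and $\beta=\frac{z-\alpha}{z-1}$. The definitions give

$$
\big\|\rho^{\frac a{2t}}\sigma^{\frac b{2t}}\big\|_{2tp}^{2t}=e^{-bD_{ap,tp}(\rho\|\sigma)}.\tag{3}
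$$

## 3 Problem formulation

In an entanglement-assisted (EA) scheme, Alice encodes her input, together with her part of a shared state, into the input of $W^{\otimes n}$. Bob decodes using the channel output and his part of the shared state. In a non-signaling (NS) scheme, encoder and decoder are replaced by a bipartite channel that signals in neither direction. Every EA scheme is an NS scheme. We write $T'$ for the synthesized channel and put $m=\lceil rn\rceil$, where $r>0$.

An NS scheme can be realized by pre- and post-processing linked by a memory, and it maps replacer channels to replacer channels. Fix $\beta>1$ and apply the scheme to the replacer channel that attains $\widetilde I_\beta(W^{\otimes n})$. Let $\sigma'$ be the resulting output state. As in [1], data processing and additivity give

$$
\widetilde D_\beta\big(T'(\chi)\,\big\|\,\chi_R\otimes\sigma'\big)\le n\widetilde I_\beta(W)\qquad\text{for every input }\chi.\tag{4}
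$$

**Classical-quantum targets.** For $\mathbf s\in\mathcal S^m$ let $T_{\mathbf s}=T_{s_1}\otimes\dots\otimes T_{s_m}$. For $\mathcal A\in\{\mathrm{EA},\mathrm{NS}\}$ define

$$
\mathrm{Succ}^{\mathcal A}_{\rm Tr}(n)=\sup\min_{\mathbf s}\operatorname{Tr}[T_{\mathbf s}\wedge T'_{\mathbf s}],
\qquad
\mathrm{Succ}^{\mathcal A}_{a,t}(n)=\sup\min_{\mathbf s}Q_{a,t}(T_{\mathbf s}\|T'_{\mathbf s}),
$$

where the suprema are over schemes in $\mathcal A$.

**Quantum targets.** For a channel $T_{S\to Z}$ and a pure state $\psi_{RS}$ known to both parties, define

$$
\mathrm{Succ}^{\mathcal A}_\psi(n)=\sup\operatorname{Tr}\big[T(\psi)^{\otimes m}\wedge T'(\psi^{\otimes m})\big],
\qquad
\mathrm{Succ}^{\mathcal A}_\diamond(n)=\sup\Big(1-\tfrac12\|T^{\otimes m}-T'\|_\diamond\Big).
$$

A scheme for more than $m$ target uses yields one for $m$ uses that is at least as good. Alice supplies the extra inputs herself and Bob discards the extra outputs.

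## 4 Classical-quantum targets

**Theorem 2.** *Let $W$ be a quantum channel, $T$ a classical-quantum channel, $r>0$ and $\mathcal A\in\{\mathrm{EA},\mathrm{NS}\}$. Then*

$$
\lim_{n\to\infty}-\frac1n\log\mathrm{Succ}^{\mathcal A}_{\rm Tr}(n)=E_{\rm Tr}:=\sup_{0<\alpha<1<z}\frac{1-\alpha}z\Big(rI_{\alpha,z}(T)-\widetilde I_{\frac{z-\alpha}{z-1}}(W)\Big).
$$

**Theorem 3.** *Under the same assumptions, for every admissible $(a,t)$,*

$$
\lim_{n\to\infty}-\frac1n\log\mathrm{Succ}^{\mathcal A}_{a,t}(n)=E_{a,t}:=\sup_{1<p<1/a}\frac{1-ap}p\Big(rI_{ap,tp}(T)-\widetilde I_{\frac{(1-a)p}{p-1}}(W)\Big).
$$

By (2), $E_{\rm Tr}=\sup_aE_{a,1}$. The fidelity equals $Q_{1/2,1/2}^2$, and $2E_{1/2,1/2}$ is the purified-distance formula of [1]. For classical channels, $E_{\rm Tr}$ and $E_{a,t}/(1-a)$ are its total variation and Rényi formulas.

We prove both theorems together, with the converse for NS schemes and achievability for EA schemes.

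### 4.1 Converse

**Lemma 4.** *Assume (2), and let $(a,t)$ be admissible. For states with $\operatorname{supp}\tau\subseteq\operatorname{supp}\eta$ and any operator $A$,*

$$
\big\|A\tau^{\frac{1-a}{2t}}\big\|_{2t}^{2t}\le\big\|A\eta^{\frac b{2t}}\big\|_{2tp}^{2t}\;e^{b\widetilde D_\beta(\tau\|\eta)}.
$$

*Proof.* Insert $\eta^{b/2t}\eta^{-b/2t}$ and apply Hölder's inequality with $\frac1{2t}=\frac1{2tp}+\frac c{2t}$. The second factor is

$$
\big\|\eta^{-\frac b{2t}}\tau^{\frac{1-a}{2t}}\big\|_{2t/c}^{2t}=Q_{\beta,t/c}(\tau\|\eta)^c\le Q_{\beta,\beta}(\tau\|\eta)^c=e^{b\widetilde D_\beta(\tau\|\eta)}.
$$

The inequality is Proposition 1(2), since $t/c\ge\beta$. The last equality uses $c(\beta-1)=b$. ∎

The next lemma removes the dependence on the correlated state $\sigma'$. Its proof, in the appendix, follows the fixed-point method that Mosonyi and Ogawa used for Rényi radii [19].

**Lemma 5.** *Let $(A_s)_{s\in\mathcal S}$ be operators on $RZ$, and let $0<\gamma<1$ and $0<z<1/\gamma$. For every state $\sigma'$ on $Z^m$,*

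$$
\min_{\mathbf s}\big\|(A_{s_1}\otimes\dots\otimes A_{s_m})\,\sigma'^{\gamma/2}\big\|_{2z}\le\Big(\max_{\sigma_Z}\min_s\big\|A_s\sigma^{\gamma/2}\big\|_{2z}\Big)^m.
$$

**Proposition 6.** *For all $n$ and all admissible $(a,t)$, $\mathrm{Succ}^{\rm NS}_{a,t}(n)\le e^{-nE_{a,t}}$ and $\mathrm{Succ}^{\rm NS}_{\rm Tr}(n)\le e^{-nE_{\rm Tr}}$.*

*Proof.* Fix $p\in(1,1/a)$ and a scheme. Lemma 4 and (4) give, for every $\mathbf s$,

$$
Q_{a,t}(T_{\mathbf s}\|T'_{\mathbf s})\le\big\|T_{\mathbf s}^{\frac a{2t}}\sigma'^{\frac b{2t}}\big\|_{2tp}^{2t}\;e^{nb\widetilde I_\beta(W)}.
$$

Apply Lemma 5 with trivial $R$, $\gamma=b/t$ and $z=tp$. It applies because $b<1-a\le t$ and $bp<1$. By (3), the minimum over $\mathbf s$ of the first factor is at most $e^{-mbI_{ap,tp}(T)}$. Optimizing over $p$ proves the first bound. The second follows from Proposition 1(1). ∎

### 4.2 Achievability

The following definition includes a reference system $R$ for use in Section 5. In this section $R$ is trivial.

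**Definition.** Let $\rho$ be a state on $RZ$. A *block* for $\rho$ consists of projections $P$ and $\Pi\ne0$ on $RZ$, projections $\Omega$ on $R$ and $\Gamma$ on $Z$, and numbers $\ell,f,\kappa>0$, such that

$$
\rho\ge\ell P,\qquad\rho_R\ge f\Omega,\qquad\Pi\le\Omega\otimes\Gamma,\qquad\Pi P\Pi\ge\kappa\Pi.
$$

With $d=\operatorname{Tr}\Pi$, put

$$
x=\ell d,\qquad y=\frac{fd}{\operatorname{Tr}\Gamma},\qquad w=\frac{fd}{\|\operatorname{Tr}_Z\Pi\|_\infty}.
$$

For trivial $R$ we take $f=1$, so that $w=1$.

We have $d\le\operatorname{Tr}P$, $d\le\operatorname{Tr}\Omega\operatorname{Tr}\Gamma$ and $d\le\operatorname{Tr}\Omega\,\|\operatorname{Tr}_Z\Pi\|_\infty$. Hence $\kappa,x,y,w\le1$. A tensor product of blocks is a block for the tensor product of the states, and these four numbers multiply.

A *unit* is a block together with an $(M,h)$ code. We associate with it the operator

$$
\mu=\min\{hMy,\,hw\}\;\frac\Pi d.\tag{5}
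$$

**Lemma 7.** *For every unit and every admissible $(a,t)$,*

$$
\operatorname{Tr}[\rho\wedge\mu]\ge\frac\kappa2\min\{x,\,hMy,\,hw\},
\qquad
Q_{a,t}(\rho\|\mu)\ge\kappa^tx^a\min\{hMy,\,hw\}^{1-a}.
$$

*Proof.* For any test $\Lambda$,

$$
\|P\Pi\|_2\le\|P(1-\Lambda)\|_2+\|\Lambda\Pi\|_2\le\sqrt{\operatorname{Tr}P(1-\Lambda)}+\sqrt{\operatorname{Tr}\Pi\Lambda}.
$$

Thus $\operatorname{Tr}[P\wedge\Pi]\ge\frac12\operatorname{Tr}P\Pi\ge\frac12\kappa d$, which is a case of the Nussbaum–Szkoła bound [20]. Also $Q_{a,t}(P\|\Pi)=\operatorname{Tr}(\Pi P\Pi)^t\ge\kappa^td$. Both claims follow from $\rho\ge\ell P$ by monotonicity and homogeneity. ∎

The operator $\mu$ can be produced by quantum rejection sampling [21].

**Lemma 8.** *Suppose the resource has an $(M,h)$ code. Let $\sigma$ be a state, and let $0\le\mu_{\mathbf s}\le hM\sigma$ and $\operatorname{Tr}\mu_{\mathbf s}\le h$ for every classical input $\mathbf s$. Then some EA scheme satisfies $T'_{\mathbf s}\ge\mu_{\mathbf s}/2$ for all $\mathbf s$.*

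*Proof.* The parties share $M$ purifications of $\sigma$. Put $\nu=\mu_{\mathbf s}/(hM)$, so that $\nu\le\sigma$ and $\operatorname{Tr}\nu\le1/M$. On each copy, Alice performs a binary measurement whose accepting outcome leaves Bob with the unnormalized state $\nu$. She sends the first accepted index through the code, or an arbitrary index if none is accepted. Bob outputs the register with the decoded index. Acceptance followed by correct decoding contributes

$$
h\sum_{j=0}^{M-1}(1-\operatorname{Tr}\nu)^j\,\nu\ \ge\ h\sum_{j=0}^{M-1}\Big(1-\frac jM\Big)\nu\ \ge\ \frac{\mu_{\mathbf s}}2 .
$$

All other events contribute positive operators. ∎

Next we extract a block from a Schatten norm. This is the step at which the $\alpha$–$z$ quantities enter.

**Lemma 9.** *Let $A=\sum_i\lambda_iP_i$ and $B=\sum_j\lambda'_jP'_j$ act on a space of dimension $D$, with $AB\neq0$. Assume that each sum has at most $k$ terms, positive coefficients, and mutually orthogonal projections. For $z\ge\frac12$, there are indices $i,j$, a number $\kappa>0$, and a spectral projection $0\ne\Pi\le P'_j$ of $P'_jP_iP'_j$ such that $\Pi P_i\Pi\ge\kappa\Pi$ and*

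$$
\|A^{1/2}B^{1/2}\|_{2z}^2\le k^4\,\lambda_i\lambda'_j\,\kappa\,\big((1+\log D)\operatorname{Tr}\Pi\big)^{1/z}.
$$

*Proof.* By the triangle inequality, the left side is at most $k^4\lambda_i\lambda'_j\|P_iP'_j\|_{2z}^2$ for some $i,j$. Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $P'_jP_iP'_j$, and let $u_0$ maximize $u\kappa_u^z$. Then

$$
\|P_iP'_j\|_{2z}^{2z}=\sum_u\kappa_u^z\le(1+\log D)\,u_0\kappa_{u_0}^z.
$$

Take $\kappa=\kappa_{u_0}$, and let $\Pi$ project onto the eigenvalues that are at least $\kappa$. Its rank is at least $u_0$. ∎

The last two ingredients are proved in the appendix. The first restates Proposition 1(5) in dual form. The second passes from weighted means to minima.

**Lemma 10.** *Let $\varepsilon>0$. For all large $n_0$ there is a finite family of codes for $W^{\otimes n_0}$ such that, for every $(a,b,c)$ in (2), one of them satisfies*

$$
(hM)^bh^c\ge e^{n_0(b\widetilde I_\beta(W)-\varepsilon)}.
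$$

**Lemma 11.** *Let $\mathcal F\subset\mathbb R^j$ be bounded above in each coordinate. Suppose that $\sup_{v\in\mathcal F}\xi\cdot v\ge V$ for every strictly positive probability vector $\xi$. Then for each $\delta>0$ there is a constant $C$ such that, for every $k$, some sum of $k$ elements of $\mathcal F$ has all coordinates at least $k(V-\delta)-C$. Repetitions are allowed.*

*Proof of achievability in Theorems 2 and 3.* For Theorem 2, put $E=E_{\rm Tr}$ and $t=1$, and let $(a,b,c)$ range over (2). For Theorem 3, put $E=E_{a,t}$ and vary only $b$ and $c$.

**Step 1: profiles.** In the two cases, define the *profile* of a unit to be, respectively,

$$
\big(\log\kappa x,\ \log\kappa hMy,\ \log\kappa hw\big)
\quad\text{and}\quad
\big(\log\kappa^tx^a(hMy)^{1-a},\ \log\kappa^tx^a(hw)^{1-a}\big).\tag{6}
$$

Profiles add under tensor products of units. Lemma 7 bounds the performance by the smallest coordinate of the profile. With weights $(a,b,c)$, respectively $(b,c)/(1-a)$, the mean of the coordinates is

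$$
\log\big[\kappa^tx^ay^bw^c\,(hM)^bh^c\big].\tag{7}
$$

**Step 2: a good unit for each choice of weights.** Fix $\varepsilon>0$, take $n_0$ large, and put $N=\lceil rn_0\rceil+1$. Fix a word $\mathbf u\in\mathcal S^N$ and weights $(a,b,c)$. Let $\sigma$ attain $I_{ap,tp}(T)$.

Apply Lemma 9 with $z=tp$ to the spectral decompositions of $T_{\mathbf u}^{a/t}$ and $(\sigma^{\otimes N})^{b/t}$. Both have polynomially many terms. We obtain a block for $T_{\mathbf u}$ in which $\Gamma$ is an eigenprojection of $\sigma^{\otimes N}$, with eigenvalue $q\le1/\operatorname{Tr}\Gamma$. Raising the bound of the lemma to the power $t$ and using (3) gives

$$
e^{-NbI_{ap,tp}(T)}\le\mathrm{poly}(N)\,\kappa^t\ell^aq^bd^{a+b}\le\mathrm{poly}(N)\,\kappa^tx^ay^b.\tag{8}
$$

The polynomial does not depend on $\mathbf u$ or on the weights.

Pair this block with the code from Lemma 10. We have $N\le rn_0+2$ and $I_{ap,tp}(T)\le\log|Z|$. Therefore (7) is at least $-n_0(E+2\varepsilon)$ for large $n_0$, uniformly in $\mathbf u$ and the weights. Fix such an $n_0$.

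**Step 3: balancing.** Consider all units formed from the finite code family and from blocks for $T_{\mathbf u}$ whose $\Gamma$ is permutation invariant. Their profiles are bounded above. By Step 2 and Lemma 11, for every $k'$ there are $k'$ such units whose tensor product has all profile coordinates at least

$$
-k'n_0(E+3\varepsilon)-C,\tag{9}
$$

with $C$ independent of $k'$. Choose these units for one word of each type. For other words of that type, permute the blocks. This changes neither $\Gamma$, nor the code, nor the profile.

**Step 4: the scheme.** Let $k=\lfloor n/n_0\rfloor$. For large $n$ we have $kN\ge m$, so it suffices to simulate $T^{\otimes kN}$. Split the input into $k$ words of length $N$. Using shared randomness, the parties guess the type of each word uniformly. All guesses are correct with probability at least $(N+1)^{-|\mathcal S|k}$.

For each guessed type, assign the units of Step 3 to the words of that type, and take the tensor product of all $k$ units. Its code and its projection $\Gamma$ depend only on the guesses.

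For an input $\mathbf s$ consistent with the guesses, let $\mu_{\mathbf s}$ be the operator (5). For other inputs let $\mu_{\mathbf s}=0$. Then $\mu_{\mathbf s}\le hM\,\Gamma/\operatorname{Tr}\Gamma$ and $\operatorname{Tr}\mu_{\mathbf s}\le h$, so Lemma 8 applies. After averaging over the guesses, every input satisfies

$$
T'_{\mathbf s}\ge\tfrac12(N+1)^{-|\mathcal S|k}\,\mu_{\mathbf s},
$$

where $\mu_{\mathbf s}$ is the operator for the correct guess.

Summing (9) over the types shows that every profile coordinate of the product unit is at least $-kn_0(E+3\varepsilon)-O(1)$. Lemma 7 gives

$$
\limsup_{n\to\infty}-\frac1n\log\mathrm{Succ}^{\rm EA}(n)\le E+3\varepsilon+\frac{|\mathcal S|\log(N+1)}{n_0}.
$$

Let $n_0\to\infty$ and then $\varepsilon\to0$. Together with Proposition 6, this proves both theorems. ∎

### 4.3 The role of the parameter $z$

**Proposition 12.**

1. *If $W$ is a noiseless classical bit and $T$ is classical-quantum, then*
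$$E_{\rm Tr}=\sup_{0<\alpha<1}(1-\alpha)\big(rI_{\alpha,1}(T)-\log2\big).$$
2. *There are a binary symmetric resource, a pure-state target and a rate for which replacing $I_{\alpha,z}$ in (1) by $I_{\alpha,1}$ or $I_{\alpha,\alpha}$ gives a value strictly below $E_{\rm Tr}$.*

*Proof.* For a state $\rho$ we have $\|\rho^{c/2}\|_{2/c}=1$. Hölder's inequality therefore gives $\operatorname{Tr}\rho^{1-b}\sigma^b\le\|\rho^{a/2}\sigma^{b/2}\|_{2p}^2$. Hence $I_{ap,p}(T)\le I_{1-b,1}(T)$, with equality in the limit $c\to0$ at fixed $b$. Since $\widetilde I_\beta(W)=\log2$, the first claim follows.

For the second claim, let $T$ have the two outputs $\sqrt{1-\delta}\,|0\rangle\pm\sqrt\delta\,|1\rangle$, and let $W$ have crossover probability $\delta$, where $0<\delta<\frac12$. Let $H_\gamma$ be the Rényi entropy of $(1-\delta,\delta)$, which is strictly decreasing in $\gamma$. Then $\widetilde I_\beta(W)=\log2-H_\beta$.

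Averaging over the two inputs and using Hölder's inequality gives

$$
\max_\sigma\min_s\operatorname{Tr}T_s\sigma^b=\|(1-\delta,\delta)\|_{1/(1-b)},
$$

where a diagonal $\sigma$ attains the maximum. Hence $I_{\alpha,z}(T)=H_{1/(1-b)}$ and $I_{\alpha,1}(T)=H_{1/\alpha}$. Choose $r$ with

$$
\frac{\log2-H_1}{H_1}<r<\frac{\log2-H_\infty}{H_\infty}.
$$

We have $\beta\ge1/(1-b)$, with equality in the limit $a\to0$. Therefore

$$
E_{\rm Tr}=\sup_{0<b<1}b\big((r+1)H_{1/(1-b)}-\log2\big)>0.
$$

With the Petz capacity, the objective is $b(rH_{1/\alpha}+H_\beta-\log2)$, where also $1/\alpha\ge1/(1-b)$. Suppose its values approach $E_{\rm Tr}$ along a convergent sequence of weights. The limit has $b\ne0$ because $E_{\rm Tr}>0$. It has $b\ne1$ by the upper bound on $r$. Strict monotonicity of $H_\gamma$ then forces $1/\alpha=\beta=1/(1-b)$. These equalities mean $c=0$ and $a=0$, which contradicts $b\ne1$.

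Finally, $I_{\alpha,\alpha}\le I_{\alpha,1}$ by Proposition 1(2). ∎

## 5 Quantum targets

Let $T_{S\to Z}$ be any quantum channel and $\psi_{RS}$ a pure state. Put $\rho=T(\psi)$ and $\varphi=\psi_R$, and restrict $R$ to the support of $\varphi$. For $(\alpha,z)=(ap,p)$ as in (2), define $J_{\alpha,z}(\psi,T)$ by

$$
e^{-bJ_{\alpha,z}(\psi,T)}=\max_{\sigma_Z}\ \inf_{\omega_R>0}\ \Big\|\rho^{\frac a2}\big(\varphi^{\frac{1-a}2}\omega^{-\frac c2}\otimes\sigma^{\frac b2}\big)\Big\|_{2p}^2,\tag{10}
$$

where $\sigma$ and $\omega$ are states. The variable $\omega$ accounts for the fact that a protocol cannot change the marginal on $R$.

The objective in (10) is convex in $\omega$, because $\omega^{-c}$ is operator convex. It is quasi-concave in $\sigma$, because its $p$-th power is concave by Proposition 1(3). Sion's minimax theorem therefore allows us to exchange the maximum and the infimum.

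The choice $\omega=\varphi$ shows that $J_{\alpha,z}\ge0$. Taking $\sigma$ maximally mixed and using $\omega^{-c}\ge1$ shows that $bJ_{\alpha,z}$ is bounded above, uniformly in the weights.

**Theorem 13.** *For all quantum channels $W$ and $T$, every pure state $\psi_{RS}$, $r>0$ and $\mathcal A\in\{\mathrm{EA},\mathrm{NS}\}$,*

$$
\lim_{n\to\infty}-\frac1n\log\mathrm{Succ}^{\mathcal A}_\psi(n)=E_\psi:=\sup_{0<\alpha<1<z}\frac{1-\alpha}z\Big(rJ_{\alpha,z}(\psi,T)-\widetilde I_{\frac{z-\alpha}{z-1}}(W)\Big).
$$

Call $T$ *irreducibly covariant* if $T(U_g\cdot U_g^\dagger)=V_gT(\cdot)V_g^\dagger$ for unitary representations $U,V$ of a finite group, with $U$ irreducible. Pauli, depolarizing and erasure channels are examples.

**Corollary 14.** *Let $T$ be irreducibly covariant with Choi state $\rho$, and let $\pi_R$ be maximally mixed. For every quantum channel $W$, $r>0$ and $\mathcal A\in\{\mathrm{EA},\mathrm{NS}\}$,*

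$$
\lim_{n\to\infty}-\frac1n\log\mathrm{Succ}^{\mathcal A}_\diamond(n)=\sup_{0<\alpha<1<z}\frac{1-\alpha}z\Big(r\min_\sigma D_{\alpha,z}(\rho\|\pi_R\otimes\sigma)-\widetilde I_{\frac{z-\alpha}{z-1}}(W)\Big).
$$

*Proof.* Let $\psi$ be maximally entangled. Twirl a scheme independently on each target use, with shared randomness. By convexity this does not increase the distance between the Choi states. For two channels covariant under the same representations, with irreducible input representation, the diamond distance equals the distance between the Choi states [22]. Hence $\mathrm{Succ}_\diamond=\mathrm{Succ}_\psi$.

In (10), the maximum over $\sigma$ is a convex function of $\omega$ that is invariant under $\overline U_g$. It is therefore minimized at $\omega=\pi_R=\varphi$. Now apply (3) and Theorem 13. ∎

### 5.1 Converse

Fix an NS scheme and weights (2). Put $\tau=T'(\psi^{\otimes m})$, $\rho_m=\rho^{\otimes m}$ and $\varphi_m=\varphi^{\otimes m}$. Let $\omega_m$ be the state from Proposition 1(7). It commutes with $\varphi_m$, so $G=\omega_m\varphi_m^{-1}$ is positive definite.

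Let $\bar\tau$ be the pinching of $\tau$ by the joint eigenprojections of $\omega_m$ and $\varphi_m$. Then $\bar\tau$ commutes with $G$, and the pinching inequality gives $\tau\le\mathrm{poly}(m)\,\bar\tau$.

The vector $G^{1/2}|\psi\rangle^{\otimes m}$ is a normalized input with marginal $\omega_m$. Its output is $G^{1/2}\tau G^{1/2}$, whose pinching is $G\bar\tau$. By (4) and data processing,

$$
\widetilde D_\beta(G\bar\tau\,\|\,\omega_m\otimes\sigma')\le n\widetilde I_\beta(W).
$$

Use Proposition 1(1), and then Lemma 4 with $t=1$ and $A=\rho_m^{a/2}G^{-(1-a)/2}$:

$$
\begin{aligned}
\operatorname{Tr}[\rho_m\wedge\tau]
&\le\mathrm{poly}(m)\,\big\|\rho_m^{\frac a2}G^{-\frac{1-a}2}(G\bar\tau)^{\frac{1-a}2}\big\|_2^2\\
&\le\mathrm{poly}(m)\,\big\|\rho_m^{\frac a2}\big(\varphi_m^{\frac{1-a}2}\omega_m^{-\frac c2}\otimes\sigma'^{\frac b2}\big)\big\|_{2p}^2\;e^{nb\widetilde I_\beta(W)}.
\end{aligned}
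$$

For every invertible state $\omega$ on $R$, operator monotonicity gives $\omega_m^{-c}\le v_m(\omega^{-c})^{\otimes m}$. Make this replacement. Then apply Lemma 5 to the single operator $\rho^{a/2}\varphi^{(1-a)/2}\omega^{-c/2}$, with $\gamma=b$ and $z=p$. Taking the infimum over $\omega$ yields

$$
\operatorname{Tr}[\rho_m\wedge\tau]\le\mathrm{poly}(m)\,e^{-mbJ_{\alpha,z}(\psi,T)+nb\widetilde I_\beta(W)}.
$$

Letting $n\to\infty$ and optimizing over the weights proves the converse in Theorem 13. ∎

### 5.2 Achievability

Rejection sampling would disturb a quantum input. We replace it by a truncated form of the convex-split protocol [23], with a tail bound in the style of Ahlswede and Winter [24].

**Lemma 15.** *Let Alice hold the input part of a pure state $\psi_{RS}$, and let $\rho_{RZ}$ satisfy $\rho_R=\psi_R$. For every unit for $\rho$ and every $K\ge2$, there is an EA scheme using the code of the unit whose output $\tau$ satisfies*

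$$
\operatorname{Tr}[\rho\wedge\tau]\ge\frac\kappa{2K}\min\{x,\,hMy,\,hw\}-2e^{1-K/2}.
$$

*Proof.* The parties share $M$ maximally entangled states on the support of $\Gamma$. Bob holds their halves $Z_1,\dots,Z_M$, and Alice holds a purification of $\psi_R\otimes(\Gamma/\operatorname{Tr}\Gamma)^{\otimes M}$.

Work on the support of $\Omega\otimes\Gamma^{\otimes M}$, with normalized trace $\operatorname{tr}$. Let $\Pi_j$ be $\Pi$ acting on $RZ_j$, and put

$$
\Xi=\sum_{j=1}^M\Pi_j,\qquad\nu=\frac{\|\operatorname{Tr}_Z\Pi\|_\infty}{\operatorname{Tr}\Gamma}=\frac yw,\qquad L=K\max\{1,M\nu\}.
$$

The normalized partial trace of $e^{\Pi_j}=1+(e-1)\Pi_j$ over $Z_j$ is at most $1+2\nu$. The other terms of $\Xi$ act trivially on $Z_j$. Applying the Golden–Thompson inequality once for each term therefore gives $\operatorname{tr}e^\Xi\le e^{2M\nu}$.

Let $\Lambda$ project onto the eigenvalues of $\Xi$ that are at most $L$. Since $ue^{-u}$ decreases for $u\ge1$,

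$$
\operatorname{tr}[\Xi(1-\Lambda)]\le Le^{-L+2M\nu}\le Le^{2-K}.\tag{11}
$$

Put $\Theta_j=f\,\Pi_j/\big(L(\operatorname{Tr}\Gamma)^M\big)$. Let $|\Theta\rangle=\sum_j|j\rangle|\Theta_j\rangle$, where $|\Theta_j\rangle$ purifies $\Theta_j$. Its squared norm is $My/L=\min\{My,w\}/K\le1$. By (11) and $f\operatorname{Tr}\Omega\le1$,

$$
\big\||\Theta\rangle-\Lambda|\Theta\rangle\big\|^2\le e^{2-K}.
$$

The marginal of $\Lambda|\Theta\rangle$ on $RZ_1\cdots Z_M$ is at most $f\Omega\otimes(\Gamma/\operatorname{Tr}\Gamma)^{\otimes M}$. It is thus dominated by the state that Alice purifies. Hence some contraction on Alice's systems maps the initial pure state to $\Lambda|\Theta\rangle$, with the index and the purifying system on her side.

Alice performs an instrument that has this contraction as one Kraus operator. On that outcome she measures $j$ and sends it through the code. On the other outcome she sends an arbitrary index. Bob outputs the register with the decoded index.

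If the vector were $|\Theta\rangle$, correct decoding would contribute

$$
\frac{hMf}{L\operatorname{Tr}\Gamma}\,\Pi=\frac\mu K
$$

to the output, with $\mu$ as in (5). So $\tau$ dominates a positive operator within trace norm $2e^{1-K/2}$ of $\mu/K$. The function $\operatorname{Tr}[\rho\wedge\cdot\,]$ is monotone and 1-Lipschitz in trace norm, and Lemma 7 completes the proof. ∎

*Proof of achievability in Theorem 13.* Fix $\varepsilon>0$, take $n_0$ large, and put $N=\lceil rn_0\rceil+1$. For given weights, let $\sigma$ attain the maximum in (10). Apply Lemma 9 with $z=p$ to

$$
A=(\rho^{\otimes N})^a,\qquad B=(\varphi^{\otimes N})^{1-a}\omega_N^{-c}\otimes(\sigma^{\otimes N})^b.
$$

Decompose $A$ spectrally, and decompose $B$ along the projections $\Omega\otimes\Gamma$. Here $\Omega$ is a joint eigenprojection of $\varphi^{\otimes N}$ and $\omega_N$, with eigenvalues $f$ and $g$. The projection $\Gamma$ is an eigenprojection of $\sigma^{\otimes N}$, with eigenvalue $q$.

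By Proposition 1(6), $\|A^{1/2}B^{1/2}\|_{2p}^2\ge e^{-NbJ_{\alpha,z}}$. We therefore obtain a block for $\rho^{\otimes N}$ with

$$
e^{-NbJ_{\alpha,z}}\le\mathrm{poly}(N)\,\kappa\,\ell^af^{1-a}g^{-c}q^bd^{a+b}=\mathrm{poly}(N)\,\kappa\,x^a(fdq)^b(f/g)^c.
$$

As before, $fdq\le y$. The projection $\Pi$ is a spectral projection of a permutation-invariant operator. Hence $\operatorname{Tr}_{Z^N}\Pi/d$ is a permutation-invariant state supported in $\Omega$. By Proposition 1(7) it is at most $v_Ng\,\Omega$, which gives $f/g\le v_Nw$. Consequently

$$
e^{-NbJ_{\alpha,z}}\le\mathrm{poly}(N)\,\kappa\,x^ay^bw^c,
$$

uniformly in the weights.

Combine this with Lemma 10 and the uniform bound on $bJ_{\alpha,z}$. For large $n_0$, every choice of weights admits a unit whose mean (7), with $t=1$, is at least $-n_0(E_\psi+2\varepsilon)$.

Let $k=\lfloor n/n_0\rfloor$. Lemma 11, applied to the first profile in (6), gives a unit for $\rho^{\otimes kN}$ that uses $W^{\otimes kn_0}$ and satisfies

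$$
\kappa\min\{x,\,hMy,\,hw\}\ge e^{-kn_0(E_\psi+3\varepsilon)-C}.
$$

Apply Lemma 15 with $K=n^2$. The additive error is superexponentially small, and $kN\ge m$ for large $n$. The exponent is thus at most $E_\psi+3\varepsilon$, and $\varepsilon$ was arbitrary. ∎

## 6 Conclusion

Under entanglement or non-signaling assistance, and for any finite-dimensional quantum resource, we have obtained single-letter strong converse exponents in three settings: worst-case trace distance for classical-quantum targets, trace distance on known i.i.d. inputs for all quantum targets, and diamond distance for irreducibly covariant targets.

For a general quantum target, Theorem 13 gives only the converse bound $\liminf_n-\frac1n\log\mathrm{Succ}_\diamond\ge\sup_\psi E_\psi$. We do not claim that it is tight, because inputs entangled across target uses may distinguish better. Our results also do not address the error exponent below capacity, or noncommuting targets without entanglement assistance.

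## References

[1] A. Oufkir, Y. Yao, M. Berta. Strong converse exponent of channel interconversion. arXiv preprint, September 2025.

[2] C. H. Bennett, P. W. Shor, J. A. Smolin, A. V. Thapliyal. Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem. IEEE Trans. Inf. Theory 48 (2002).

[3] C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor, A. Winter, IEEE Trans. Inf. Theory 60 (2014); M. Berta, M. Christandl, R. Renner, Commun. Math. Phys. 306 (2011).

[4] K. Audenaert, N. Datta. $\alpha$-$z$-Rényi relative entropies. J. Math. Phys. 56 (2015).

[5] A. Oufkir, M. X. Cao, H.-C. Cheng, M. Berta. Exponents for shared randomness-assisted channel simulation. arXiv:2410.07051.

[6] Quantum channel simulation: exact strong converse exponent and an explicit uniform protocol. arXiv:2612.39065.

[7] S.-B. Li, H. Qiu, X. Zhang. Strong converse exponents of quantum soft covering and privacy amplification. arXiv:2608.16452.

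[8] H.-C. Cheng, L. Gao, S.-B. Li, H. Qiu. Exponential analysis for trace-distance errors in quantum information theory. arXiv:2611.34468.

[9] A. Oufkir, M. Berta. Channel dichotomies. arXiv:2610.41858.

[10] F. Verhagen, M. Tomamichel, E. Haapasalo. Conditions for large-sample majorization of pairs of flat states in terms of $\alpha$-$z$ relative entropies. arXiv preprint, 2025.

[11] K. Audenaert et al. Discriminating states: the quantum Chernoff bound. Phys. Rev. Lett. 98 (2007).

[12] H. Araki. On an inequality of Lieb and Thirring. Lett. Math. Phys. 19 (1990).

[13] F. Hiai. Concavity of certain matrix trace and norm functions. Linear Algebra Appl. 439 (2013).

[14] M. Tomamichel. *Quantum Information Processing with Finite Resources.* Springer, 2016.

[15] M. Gupta, M. M. Wilde, Commun. Math. Phys. 334 (2015); T. Cooney, M. Mosonyi, M. M. Wilde, Commun. Math. Phys. 344 (2016).

[16] M. Hayashi, M. Tomamichel. Correlation detection and an operational interpretation of the Rényi mutual information. J. Math. Phys. 57 (2016).

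[17] K. Li, Y. Yao. Strong converse exponent for entanglement-assisted communication. IEEE Trans. Inf. Theory 70 (2024).

[18] M. Hayashi. Universal coding for classical-quantum channel. Commun. Math. Phys. 289 (2009).

[19] M. Mosonyi, T. Ogawa. Divergence radii and the strong converse exponent of classical-quantum channel coding with constant compositions. IEEE Trans. Inf. Theory 67 (2021).

[20] M. Nussbaum, A. Szkoła. The Chernoff lower bound for symmetric quantum hypothesis testing. Ann. Statist. 37 (2009).

[21] R. Jain, J. Radhakrishnan, P. Sen. Prior entanglement, message compression and privacy in quantum communication. Proc. CCC, 2005.

[22] F. Leditzky, E. Kaur, N. Datta, M. M. Wilde. Approaches for approximate additivity of the Holevo information of quantum channels. Phys. Rev. A 97 (2018).

[23] A. Anshu, V. K. Devabathini, R. Jain. Quantum communication using coherent rejection sampling. Phys. Rev. Lett. 119 (2017).

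[24] R. Ahlswede, A. Winter. Strong converse for identification via quantum channels. IEEE Trans. Inf. Theory 48 (2002).

## Appendix: Deferred proofs

*Proof of Lemma 5.* Both sides are continuous in the $A_s$, so we may assume that these operators are invertible. The functions $F_s(\sigma)=\operatorname{Tr}(A_s\sigma^\gamma A_s^\dagger)^z$ are concave by Proposition 1(3). By the minimax theorem there is a distribution $P$ with

$$
F^*:=\max_\sigma\min_sF_s(\sigma)=\max_\sigma\sum_sP(s)F_s(\sigma).
$$

Let $\sigma$ maximize the sum. We claim that $\sigma$ is invertible. Otherwise, mix it with weight $\delta$ with the maximally mixed state on its kernel. Each ordered eigenvalue of $A_s\sigma^\gamma A_s^\dagger$ retains at least a factor $1-\delta$. The smallest one grows from zero to at least a constant times $\delta^\gamma$. Thus each $F_s$ loses $O(\delta)$ and gains at least a constant times $\delta^{\gamma z}$. Since $\gamma z<1$, this contradicts maximality for small $\delta$.

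The change of variables $X=\sigma^\gamma$ is a diffeomorphism of the positive definite cone, and the constraint becomes $\operatorname{Tr}X^{1/\gamma}=1$. The Lagrange condition is

$$
\sum_sP(s)\operatorname{Tr}_R\big[A_s^\dagger(A_sXA_s^\dagger)^{z-1}A_s\big]\ \propto\ X^{1/\gamma-1}.
$$

Its $m$-th tensor power is the Lagrange condition at $\sigma^{\otimes m}$ for the $m$-fold problem with weights $P^{\otimes m}$. That problem is concave in the state, so $\sigma^{\otimes m}$ is a global maximizer, with value $(F^*)^m$. A minimum over $\mathbf s$ is at most the $P^{\otimes m}$-average. Taking $2z$-th roots proves the lemma. ∎

*Proof of Lemma 10.* Put $g(\theta)=\theta\widetilde I_{1/(1-\theta)}(W)$ for $0<\theta<1$, and $g(0)=0$. By Proposition 1(4), $g$ is nondecreasing, bounded and continuous at $0$. It is also convex, because it is the perspective $(1-\theta)\,\phi\big(\frac\theta{1-\theta}\big)$ of the convex function $\phi(u)=u\widetilde I_{1+u}(W)$.

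Hence there is a finite grid in $[0,1)$ such that every $\theta$ has a grid point $\theta_i\le\theta$ with $g(\theta)\le g(\theta_i)+\varepsilon/2$.

For $\theta_i=0$ use the one-message code. For $\theta_i>0$ let $R_i\ge0$ be a subgradient of $g$ at $\theta_i$. By Proposition 1(5), the exponent at rate $R_i$ is

$$
\sup_\theta\big(\theta R_i-g(\theta)\big)=\theta_iR_i-g(\theta_i).
$$

So for all large $n_0$ some code satisfies $\log(hM^{\theta_i})\ge n_0\big(g(\theta_i)-\varepsilon/2\big)$.

Since $M\ge1$, for every $\theta$ one of these codes satisfies $hM^\theta\ge e^{n_0(g(\theta)-\varepsilon)}$. Take $\theta=b/(1-a)$, for which $1/(1-\theta)=\beta$, and raise both sides to the power $1-a$. ∎

*Proof of Lemma 11.* We first show that the convex hull of $\mathcal F$ meets the open orthant $\{v:v_i>V-\delta\text{ for all }i\}$. Otherwise, a separating hyperplane gives a probability vector $\xi$ with $\xi\cdot v\le V-\delta$ on $\mathcal F$. Because $\mathcal F$ is bounded above, mixing $\xi$ with a small amount of the uniform vector gives a strictly positive probability vector $\xi'$ with $\sup_{\mathcal F}\xi'\cdot v<V$. This contradicts the hypothesis.

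Thus some finite convex combination $\sum_i\lambda_iv^{(i)}$ has all coordinates above $V-\delta$. Take $\lfloor k\lambda_i\rfloor$ copies of each $v^{(i)}$, and fill the boundedly many remaining places with $v^{(1)}$. The sum differs from $k\sum_i\lambda_iv^{(i)}$ by a vector bounded independently of $k$. ∎
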